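\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\hat Q}
\newcommand{\dl}{\underline{\delta}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Uniformly Strict Equilibrium for Repeated Games with Approximately Known Private Monitoring and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strict incentives protect an equilibrium against small errors in the description of a game. In a repeated game errors accumulate, and the protection guaranteed by a given margin vanishes as players become patient. We strengthen the limit theorem and the folk theorem of McLean, Obara and Postlewaite so that it does not. Under the hypotheses of their folk theorem, and for any margin below theirs, each interior feasible and individually rational payoff is supported by a single pure strategy profile that is uniformly strict for all high discount factors and all payoffs and monitoring structures in a neighborhood that does not depend on discounting. For generic monitoring the same holds on the interior of their limit set, without those hypotheses. Under those hypotheses we also treat boundary payoffs at which no player receives her minmax or her maximal payoff. Tolerating errors of size $r$ at all discount factors above $\delta$ costs $O(r+\sqrt{1-\delta})$ in the worst case, and this order is exact at non-Nash vertices when signals have full support. Under a further sign or rank condition, the neighborhood can be held fixed while the payoff in the reference game converges to the target.

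\medskip
JEL Classifications: C72, C73, D82
\end{abstract}

\pagebreak

\section{Introduction}

The strategies behind a folk theorem are tuned to the stage payoffs, the distribution of signals and the discount factor. Players rarely know any of these exactly. It is therefore natural to ask how much cooperation can be sustained by strategies that remain in equilibrium when all three are slightly wrong.

We study this question in the model of McLean, Obara and Postlewaite \cite{mop} (henceforth MOP), in which players observe private signals and exchange public messages. MOP call a perfect public equilibrium $\eta$-uniformly strict if every one-shot deviation that has any effect costs the deviator at least $\eta$ units of current payoff. Their Theorem 14 identifies the limit set $Q^\eta$ of such equilibrium payoffs when it has an interior, and their Theorem 19 gives conditions for a folk theorem. A fixed margin, however, does not guarantee a fixed tolerance. An error of size $r$ in the stage payoffs can move total continuation values by $r/(1-\delta)$, and errors in the signal distribution accumulate as well. The perturbations that the margin is sure to absorb thus vanish in the very limit in which these theorems apply.

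We ask instead for one strategy profile that is uniformly strict in \emph{all} games within distance $r$ of a reference game and for \emph{all} discount factors above some $\dl$, which may differ across players. There are three main results. In each, the margin can be any $\eta'<\eta$, strategies are pure, and no public randomization is used.

First, we characterize the payoffs that can be supported in this way (Theorems \ref{bound} and \ref{limit}). They lie in a set $\Q^\eta$ when the margin is $\eta$, and every compact subset of its interior is supported, with margin $\eta'$, for some $r>0$ that does not depend on patience. The set $\Q^\eta$ equals $Q^\eta$ for generic monitoring. Under the hypotheses of MOP's folk theorem it is the feasible and individually rational set, whether or not monitoring is generic (Theorem \ref{folk}).

Second, we find the cost of this robustness at the boundary. Assume MOP's hypotheses, and take a feasible target at which each player gets more than her minmax payoff and less than her maximal payoff. The equilibrium payoff can be kept within $O(r+\sqrt{1-\dl})$ of the target in all the games considered (Theorem \ref{rate}(a)). Neither term can be improved at a non-Nash vertex when signals have full support (Theorem \ref{lower}).

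Third, under a sign condition on the target or a rank condition on monitoring, the radius need not shrink even as the approximation improves (Theorem \ref{rate}(b)). One profile is then an equilibrium on a fixed neighborhood, and its error in each game is of the order of $\sqrt{1-\dl}$ plus that game's actual distance from the reference game.

Folk theorems with communication go back to Compte \cite{c} and Kandori and Matsushima \cite{km}, and the methods of MOP descend from \cite{aps}, \cite{fl} and \cite{flm}. Among studies of robustness, two are closest to ours. Mailath and Morris \cite{mm} consider a given connected finite automaton whose incentives stay strict as $\delta\to1$, and use its ergodicity to control perturbations of monitoring uniformly in $\delta$. We borrow that principle. Our task is to build profiles with the required ergodicity for the whole payoff set. Cavounidis, Ghosh, H\"orner, Solan and Takahashi \cite{cghst} require one profile to be an equilibrium at all high discount factors, with payoffs and monitoring held fixed. They note in an example that strict incentives serve this purpose. Their folk theorem for imperfect public monitoring assumes a product structure and public randomization.

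Fudenberg and Yamamoto \cite{fy} study equilibria that are ex post with respect to finitely many monitoring structures, and their folk theorem requires these structures to be statistically distinguishable in spite of deviations. A neighborhood is different: deviating under one structure can look exactly like conforming under another. This is the source of our lower bound in $r$. Other perturbations are treated in \cite{ct}, \cite{ho} and \cite{mop14}. For a known game with public monitoring, the rate $\sqrt{1-\delta}$ and its tightness are due to H\"orner and Takahashi \cite{ht}; see also Sugaya and Wolitzky \cite{sw}. Our contribution on rates is the linear term in $r$, the attainment of both terms by a single profile, and the fixed radius.

\section{Preliminaries}

\subsection{The Reference Game and Its Perturbations}

\textbf{Stage Game}

\medskip

There are $n\ge2$ players. Player $i$ has finite sets $A_i$ of actions, $S_i$ of private signals and $M_i$ of public messages, with products $A$, $S$ and $M$. An action profile $a$ yields expected payoffs $g(a)\in\R^n$ and a signal profile drawn from $p(\cdot|a)$, whose marginal on each $S_i$ has full support. After seeing her signal, player $i$ sends a message according to a rule $\rho_i:S_i\to M_i$. A \emph{deviation} of player $i$ from $(a,\rho)$ is a pair $(a_i',\rho_i')\ne(a_i,\rho_i)$.

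Pure minmax payoffs are normalized to $0$. Let $V$ be the convex hull of $g(A)$, let $V^*=\{v\in V:v\ge0\}$, and let $A(G)$ consist of the profiles $a$ for which $g(a)$ is a vertex of $V$. We write $|\cdot|$ for the Euclidean norm and $e^i$ for the $i$th unit vector.

\medskip
\noindent\textbf{Environments}

\medskip

We call $(g,p)$ the \emph{reference game}. An \emph{environment} $\omega=(g',p',\delta_1,\dots,\delta_n)$ specifies payoffs and signal distributions on the same sets, and a discount factor $\delta_i\in(0,1)$ for each player. We write $(g',p',\delta)$ when the discount factor is common. Put
\begin{gather*}
d(\omega)=\max_a\max\big\{|g'(a)-g(a)|,\ \|p'(\cdot|a)-p(\cdot|a)\|_1\big\},\qquad \gamma(\omega)=\max_i(1-\delta_i),\\
\Omega(r,\dl)=\{\omega: d(\omega)\le r,\ \delta_i\ge\dl\text{ for all }i\}.
\end{gather*}
We often abbreviate $d(\omega)$ and $\gamma(\omega)$ to $d$ and $\gamma$. Expectations under $p$ and $p'$ are denoted by $E$ and $E'$.

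\subsection{Uniformly Strict Equilibrium}

A \emph{profile} $\sigma$ assigns a pair $(a,\rho)$ to each public history $h$, that is, to each finite sequence of message profiles. Let $u^\sigma(h;\omega)\in\R^n$ be its discounted average continuation payoff, and $u^\sigma(\omega)$ its payoff at the initial history. When $\sigma$ and $\omega$ are understood, we write $u(h)$, and $U_i(h)=u_i(h)/(1-\delta_i)$ for the total value. If $\sigma(h)=(a,\rho)$, the \emph{loss} from a one-shot deviation $(a_i',\rho_i')$ at $h$ is
\begin{equation}\label{loss}
g_i'(a)-g_i'(a_i',a_{-i})+\delta_i\Big(E'[U_i(h,m)\,|\,a,\rho]-E'[U_i(h,m)\,|\,(a_i',a_{-i}),(\rho_i',\rho_{-i})]\Big).
\end{equation}
The deviation is \emph{trivial} if $a_i'=a_i$ and it preserves the distribution of the vector $u(h,m)$. The following is MOP's definition, with unequal discount factors allowed.

\begin{definition}
A profile is an $\eta$-uniformly strict perfect public equilibrium ($\eta$-USPPE) in $\omega$ if every nontrivial one-shot deviation, at every public history, has loss at least $\eta$.
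\end{definition}

By the one-shot deviation principle, a $0$-USPPE is a pure perfect public equilibrium. From now on we fix margins $0<\eta'<\eta_1<\eta_2<\eta$; the two middle ones appear only in proofs. Constants denoted by $C$ or hidden in $O(\cdot)$ may depend on the reference game, the margins and the payoff sets fixed in the statement being proved. They never depend on the environment, the history, the target payoff, or the parameters $\beta$ and $T$ introduced below.

\section{Characterization of the Robust Payoff Set}

\subsection{The Bounding Set}

A \emph{scheme} is a triple $(a,\rho,x)$, where $x:M\to\R^n$ is a transfer. The loss from a deviation in a scheme is the fall in $g_i+E x_i$ that it causes. It is always computed in the reference game. A scheme is \emph{centered} if $E[x|a,\rho]=0$.

\begin{definition}
A deviation $(a_i',\rho_i')$ is idle in the scheme $(a,\rho,x)$ if $a_i'=a_i$ and $x(\rho_i'(s_i),\rho_{-i}(s_{-i}))=x(\rho(s))$ for all $s\in S$. The scheme is an $\eta$-scheme if every deviation that is not idle has loss at least $\eta$.
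\end{definition}

In the manner of Fudenberg and Levine \cite{fl}, define for unit vectors $\lambda$
\[
\hat k(\lambda)=\sup\big\{\lambda\cdot(g(a)+E[x|a,\rho]):\ (a,\rho,x)\text{ is an $\eta$-scheme},\ \lambda\cdot x(m)\le0\ \forall m\big\},
\]
and let $\Q^\eta=\{v:\lambda\cdot v\le\hat k(\lambda)\ \forall\lambda\}$. This is a compact convex subset of $V$.

MOP's set $Q^\eta$ is defined in the same way, except that it exempts every deviation that preserves the action and the \emph{distribution} of $x$. Hence $\Q^\eta\subseteq Q^\eta$. Call $p$ \emph{generic} if, for each $a$, distinct subsets of $S$ have distinct probabilities under $p(\cdot|a)$. This excludes finitely many hyperplanes. Under a generic $p$, two functions on $S$ with the same distribution have the same level sets and so are equal. Thus
\[
\Q^\eta=Q^\eta\quad\text{for generic }p.
\]
In general it is $\Q^\eta$ that bounds robust equilibrium payoffs.

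\begin{theorem}\label{bound}
If $\sigma$ is an $\eta$-USPPE in $(g,p',\delta)$ for all $p'$ near $p$, then $u^\sigma(g,p,\delta)\in\Q^\eta$.
\end{theorem}

\begin{proof}
Fix $h$ and a deviation that is not idle for the transfer $u^\sigma(h,\cdot\,;g,p,\delta)$. Continuation payoffs are continuous in $p'$, so the deviation is not idle for $u^\sigma(h,\cdot\,;g,p',\delta)$ when $p'$ is near $p$. If $p'$ is also generic, the deviation is nontrivial and loses at least $\eta$. Letting generic $p'$ tend to $p$, we see that it loses at least $\eta$ at $p$.

Now work in $(g,p,\delta)$. Fix a unit vector $\lambda$ and let $\bar u=\sup_h\lambda\cdot u(h)$. For each $h$, the pair $\sigma(h)$ and the transfer $x(m)=\frac{\delta}{1-\delta}(u(h,m)-\bar u\lambda)$ form an $\eta$-scheme with $\lambda\cdot x\le0$. Therefore $(\lambda\cdot u(h)-\delta\bar u)/(1-\delta)\le\hat k(\lambda)$. Taking the supremum over $h$ gives $\bar u\le\hat k(\lambda)$.
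\end{proof}

\subsection{Limit Result}

\begin{theorem}\label{limit}
Let $0<\eta'<\eta$ and let $W\subset\inte\Q^\eta$ be compact. There are $r>0$, $\dl<1$ and $C$ such that, for every $v\in W$ and $\beta\in[\dl,1]$, some profile $\sigma$ has the following properties.
\begin{enumerate}
\item[(i)] It is an $\eta'$-USPPE in every $\omega\in\Omega(r,\dl)$.
\item[(ii)] $|u^\sigma(h;\omega)-v|\le C\big(d(\omega)+\gamma(\omega)+1-\beta\big)$ for all such $\omega$ and all $h$.
\item[(iii)] If $\beta<1$, then $u^\sigma(g,p,\beta)=v$.
\end{enumerate}
\end{theorem}

By (i) and (iii), $W$ is contained in the $\eta'$-USPPE payoff set of the reference game at every high discount factor, which is the form of MOP's conclusion. What is added is that the supporting profiles are equilibria on all of $\Omega(r,\dl)$.

\subsubsection{Balances and Rounds}

Our profiles keep a public \emph{balance} $q\in\R^n$. Each period has a \emph{target} $w\in\R^n$ and a centered scheme $(a,\rho,x)$. The players play $(a,\rho)$, and the next balance $q^+$ is given by
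\begin{equation}\label{law}
\beta q^+=q+\xi(m),\qquad \xi(m)=w-g(a)+x(m).
\end{equation}
In any environment, (\ref{law}) gives
\begin{equation}\label{flow}
g_i'(a)=w_i+q_i-\delta_iE'q_i^++f_i,\qquad f_i:=g_i'(a)-g_i(a)+E'x_i+(\delta_i-\beta)E'q_i^+ .
\end{equation}
If balances and transfers are bounded, then $f_i=O(d+\gamma+1-\beta)$, because $Ex=0$. Summing (\ref{flow}) from a history $h$ with balance $q$, we obtain
\begin{equation}\label{account}
U_i(h)=q_i+\sum_{t\ge0}\delta_i^t\,E'[w_{t,i}+f_{t,i}\mid h].
\end{equation}

The sum of the errors $f_t$ need not stay bounded as $\delta_i\to1$, but only its dependence on the current message affects incentives. Indeed, suppose that $\sigma(h)=(a,\rho)$, that $d+\gamma=O(\varphi)$, and that
\begin{equation}\label{match}
U_i(h,m)-U_i(h,m')=x_i(m)-x_i(m')+O(\varphi)\quad\text{for all }i,m,m',
\end{equation}
for a transfer with $x(m)-x(m')=O(1)$. Then each loss (\ref{loss}) is within $O(\varphi)$ of the corresponding loss in the scheme $(a,\rho,x)$. To obtain (\ref{match}), we make the balance forget its past. The randomness needed for this must come from the messages, and must not give a role to messages that had none.

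Given a scheme, call two messages $m_j,m_j'$ of player $j$ \emph{equivalent} if $x(m_j,\rho_{-j}(s_{-j}))=x(m_j',\rho_{-j}(s_{-j}))$ for all $s_{-j}$. A deviation is idle exactly when it keeps the action and replaces each prescribed message by an equivalent one. Call the scheme \emph{informative} if some $\rho_j$ takes two inequivalent values. If an $\eta$-scheme is not informative, then $x(\rho(s))$ is constant in $s$. In that case $a$ is an $\eta$-strict Nash equilibrium of the stage game.

\begin{lemma}\label{round}
Let $W\subset\inte\Q^\eta$ be compact, and suppose that some $\eta$-scheme is informative. There are $H\in\mathbb N$, positive numbers $Z,\pi_0,r_0$, and $\beta_0<1$ with the following property. For each $w\in W$ and $\beta\in[\beta_0,1]$ there is an $H$-period rule, called a round with target $w$, that selects a centered $\eta_1$-scheme as a function of the period and the balance. Its transfers are bounded uniformly in $w$ and $\beta$. Moreover, under (\ref{law}):
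\begin{enumerate}
\item[(a)] if the initial balance has norm at most $Z$, so do all later balances;
\item[(b)] if $d(\omega)\le r_0$, two runs of the round from any two such balances can be coupled so that they end with the same balance with probability at least $\pi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A round consists of $H_1$ steering periods followed by $H_2$ merging periods.

\emph{Steering.} This part is Blackwell's approachability rule \cite{b}. For each unit vector $\lambda$, choose an $\eta$-scheme with $\lambda\cdot x\le0$ and $\lambda\cdot(g(a)+Ex)>\max_{w\in W}\lambda\cdot w$. After $x$ is replaced by $x-Ex$, we have $\lambda\cdot\xi(m)<0$ for all $m$ and all $w\in W$. This persists for nearby $\lambda$. By compactness there are a finite family of centered $\eta$-schemes and constants $B\ge2\varepsilon>0$ such that, for each $q$, some member satisfies
\[
q\cdot\xi(m)\le-2\varepsilon|q|\quad\text{and}\quad|\xi(m)|\le B\qquad\text{for all }m\text{ and all }w\in W.
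\]
Use that member at balance $q$. If $|q|\ge B^2/\varepsilon$, then $|q+\xi|^2\le|q|^2-3\varepsilon|q|\le(|q|-3\varepsilon/2)^2$. Put $Z_0=B^2/\varepsilon+B+\varepsilon$. Provided that division by $\beta$ moves $q+\xi$ by at most $\varepsilon/2$, we get
\begin{equation}\label{steer}
|q^+|\le\max\{|q|-\varepsilon,\ Z_0\}.
\end{equation}

\emph{Merging.} Fix a centered informative $\eta$-scheme $(a^\circ,\rho^\circ,x^\circ)$, with increment $\xi^\circ$. Let $j$ be a player for whom $\rho_j^\circ$ takes inequivalent values, and let $m^\circ$ be a message profile of probability $\mu>0$. The event that $m_j$ is equivalent to $m_j^\circ$ has a probability $\pi\in(0,1)$, because the marginals of $p$ have full support. Let $\psi(m)$ equal $1$ on this event and $-\pi/(1-\pi)$ off it. Then $E\psi=0$, and no idle deviation changes the value of $\psi$. So there is $\zeta>0$ such that $(a^\circ,\rho^\circ,x^\circ-\psi y)$ is a centered $\eta_1$-scheme for every $y\in\R^n$ with $|y|\le\zeta$.

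Define $q_0^*=0$ and $q_{k+1}^*=(q_k^*+\xi^\circ(m^\circ))/\beta$. If the balance after $k$ merging periods is $q$, use the scheme above with $y$ the point of the ball $\{|y|\le\zeta\}$ nearest to $q-q_k^*$. When $m^\circ$ occurs,
\[
|q^+-q_{k+1}^*|=\max\{|q-q_k^*|-\zeta,0\}/\beta\le\max\{|q-q_k^*|-\zeta/2,0\},
\]
provided that $|q-q_k^*|\le Z_0$ and $(1/\beta-1)Z_0\le\zeta/2$. Let $H_2=\lceil2Z_0/\zeta\rceil$. If merging starts from $|q|\le Z_0$ and $m^\circ$ occurs $H_2$ times, the final balance is $q^*_{H_2}$, whatever $q$ was.

\emph{Constants.} Let $B'$ bound $|\xi^\circ-\psi y|$. Put $Z=Z_0+H_2(B'+1)$ and $H_1=\lceil Z/\varepsilon\rceil$, and choose $\beta_0$ with
\[
(1/\beta_0-1)(Z+B+B')\le\min\{\varepsilon/2,\ \zeta/2,\ 1\}.
\]
This meets the provisos above. By (\ref{steer}), steering takes a balance of norm at most $Z$ to one of norm at most $Z_0$ without exceeding $Z$. Each merging period adds at most $B'+1$ to the norm. This proves (a). For (b), both runs play $(a^\circ,\rho^\circ)$ in the merging periods, so we may give them the same messages there. Take $r_0=\mu/2$ and $\pi_0=(\mu/2)^{H_2}$.
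\end{proof}

\subsubsection{Proof of Theorem \ref{limit}}

Suppose first that some $\eta$-scheme is informative. Start from $q=0$ and repeat the round with target $v$ forever. Let $\varphi=d+\gamma+1-\beta$. Property (ii) follows from (\ref{account}). So does (iii), because $f=0$ in $(g,p,\beta)$.

Let $x$ be the transfer used at $h$. The balances at $(h,m)$ and $(h,m')$ differ by $(x(m)-x(m'))/\beta$. Couple the two continuation plays as in Lemma \ref{round}(b) in each complete round, and identically once their balances agree. They disagree for at most $H(1+1/\pi_0)$ periods in expectation, and each such period contributes $O(\varphi)$ to the difference of the sums in (\ref{account}). This proves (\ref{match}). A deviation that is not idle therefore loses at least $\eta_1-O(\varphi)$, which exceeds $\eta'$ when $r$ and $1-\dl$ are small. An idle deviation leaves the next balance, and hence all future play, unchanged. It is thus trivial in every environment. This proves (i).

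If no $\eta$-scheme is informative, every $\eta$-scheme uses an $\eta$-strict Nash equilibrium. The steering family can then be chosen with $x=0$, since deleting a transfer with $\lambda\cdot x\le0$ does not lower $\lambda\cdot(g(a)+Ex)$. Steer forever from $q=0$. For $\beta$ near $1$, balances are bounded by (\ref{steer}), so (ii) and (iii) follow as before. Play is a fixed sequence of $\eta$-strict Nash equilibria that ignores messages, so (i) holds when $2r\le\eta-\eta'$. \ \rule{0.5em}{0.5em}

\section{Robust Folk Theorem}

Fix $(a,\rho)$. A \emph{mixed deviation} $\phi_i$ is a lottery over player $i$'s deviations. Let $D_i(\phi_i)\in\R^M$ be the change that it causes in the distribution of messages, and $c_i(\phi_i)$ the fall that it causes in her stage payoff. Besides $\inte V^*\neq\emptyset$, the hypotheses of MOP's folk theorem are the following two conditions on the reference game.

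\begin{description}
\item[(F1)] ($\eta$-detectability and $\eta$-identifiability.) Each $a\in A(G)$ has a message rule $\rho^a$ with two properties. If $D_i(\phi_i)=0$, then $c_i(\phi_i)\ge\eta$. If $i\ne j$ and $D_i(\phi_i)$, $D_j(\phi_j)$ are linearly dependent, then $c_i(\phi_i)\ge\eta$ and $c_j(\phi_j)\ge\eta$.

\item[(F2)] ($\eta$-best response property and $\eta^*$-detectability.) For each $i$ there are a profile that maximizes $g_i$ and a profile that minmaxes $i$, at each of which two properties hold. Any change of action costs $i$ at least $\eta$. For some message rule, every mixed deviation of a player $j\ne i$ that preserves the distribution of $m_{-i}$ has $c_j(\phi_j)\ge\eta$.
\end{description}

\begin{theorem}\label{folk}
Under (F1) and (F2), $\Q^\eta=V^*$. Hence the conclusions of Theorem \ref{limit} hold for every compact $W\subset\inte V^*$.
\end{theorem}

This theorem does not say how $r$ and $\dl$ behave as the target approaches the boundary, where the efficient payoffs lie. We now turn to that question.

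\begin{definition}
A payoff $v\in\Q^\eta$ is regular if $\min_{w\in\Q^\eta}w_i<v_i<\max_{w\in\Q^\eta}w_i$ for all $i$. It is one-signed if $\lambda_i\lambda_i'\ge0$ for all $i$ and all outer normals $\lambda,\lambda'$ of $V$ at $v$.
\end{definition}

Under (F1) and (F2), the regular payoffs are the $v\in V$ with $0<v_i<\max_ag_i(a)$ for all $i$. When $V$ has an interior, a payoff is one-signed if it is interior to $V$ or to a facet, or if all its outer normals are nonnegative. As an alternative to this restriction on the target, one can strengthen (F1) by a rank condition.\footnote{For an example, let $n\ge4$ and $S_i=M_i=\mathbb Z_k$, with $k\ge\max\{n,|A|\}$ prime. Give the action profiles distinct labels $b(a)\in\mathbb Z_k$, and let $s_j=\theta+jb(a)$ with $\theta$ uniform. Under truthful reporting, each off-path message profile can be produced by at most one deviator, and an element of $\mathcal D_i$ is determined by its off-path coordinates. Both (F1) and (F3) follow.}

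\begin{description}
\item[(F3)] At $(a,\rho^a)$, for each $a\in A(G)$, the subspaces $\mathcal D_i=\operatorname{span}\{D_i(\phi_i)\}$, $i=1,\dots,n$, are linearly independent.
\end{description}

\begin{theorem}\label{rate}
Assume (F1) and $\inte\Q^\eta\ne\emptyset$. Let $0<\eta'<\eta$, and let $P$ be a compact set of regular payoffs. There are $\bar r>0$ and $C$ such that the following hold for every $v\in P$ and every $\dl\in[1-\bar r,1)$.
\begin{enumerate}
\item[(a)] For each $r\in[0,\bar r]$ there is a profile $\sigma$ that, in every $\omega\in\Omega(r,\dl)$, is an $\eta'$-USPPE and satisfies
\[
|u^\sigma(\omega)-v|\le C\big(r+\sqrt{1-\dl}\big).
\]
\item[(b)] Suppose also that every point of $P$ is one-signed, or that (F3) holds. Then there is a profile $\sigma$ that, in every $\omega\in\Omega(\bar r,\dl)$, is an $\eta'$-USPPE and satisfies
\[
|u^\sigma(\omega)-v|\le C\big(d(\omega)+\sqrt{1-\dl}\big).
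\]
\end{enumerate}
\end{theorem}

Both terms are needed, even if stage payoffs are known and no strictness is required.

\begin{theorem}\label{lower}
(a) Suppose that $v$ is not a convex combination of pure Nash payoffs of the stage game. There is $c>0$ such that, for all $r\in(0,1]$ and $\delta\in(0,1)$, a profile that is a $0$-USPPE in every environment $(g,p',\delta)$ with $d\le r$ has a payoff at distance at least $cr$ from $v$ in one of them.

(b) Suppose that $p$ has full support, that $v$ is a vertex of $V$, and that no pure Nash equilibrium has payoff $v$. There is $c>0$ such that, for all $\delta$, every $0$-USPPE payoff in $(g,p,\delta)$ is at distance at least $c\sqrt{1-\delta}$ from $v$.
\end{theorem}

The proof of Theorem \ref{lower} is in the Appendix. A vertex as in (b) also satisfies the hypothesis of (a). So, if it is regular and the hypotheses of Theorem \ref{rate} hold, the smallest worst-case error over $\Omega(r,\dl)$ has exact order $r+\sqrt{1-\dl}$.

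We prove Theorems \ref{folk} and \ref{rate} by way of four lemmas.

\subsection{Balanced Transfers}

Call $\lambda$ \emph{non-coordinate} if it has at least two nonzero entries. For $a\in A(G)$, let $\mathcal X^a(\theta)$ be the convex set of centered transfers under which \emph{every} deviation from $(a,\rho^a)$ loses at least $\theta$. The next lemma is contained in the proof of MOP's Lemma 22. We include the short argument.

\begin{lemma}\label{balanced}
Under (F1), for each $a\in A(G)$ and each non-coordinate $\lambda$ there is $x\in\mathcal X^a(\eta)$ with $\lambda\cdot x(m)=0$ for all $m$.
\end{lemma}

\begin{proof}
Subtracting the mean preserves both the losses and the equation $\lambda\cdot x=0$, so we may ignore centering. If there is no solution, Farkas' lemma gives weights $\theta_i\ge0$, mixed deviations $\phi_i$ and $y\in\R^M$ with $\theta_iD_i(\phi_i)=\lambda_iy$ for all $i$ and $\sum_i\theta_i(\eta-c_i(\phi_i))>0$. Take $i$ with $\theta_i>0$ and $c_i(\phi_i)<\eta$. By detectability $D_i(\phi_i)\ne0$, so $y\ne0$. Take $j\ne i$ with $\lambda_j\ne0$. Then $\theta_j>0$, and both $D_i(\phi_i)$ and $D_j(\phi_j)$ are multiples of $y$. This contradicts identifiability.
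\end{proof}

Thus (F1) gives $\hat k(\lambda)=\max_a\lambda\cdot g(a)$ for non-coordinate $\lambda$. These directions are dense, so
\begin{equation}\label{box}
\Q^\eta=V\cap\{v:-\hat k(-e^i)\le v_i\le\hat k(e^i)\text{ for all }i\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{folk}]
Take either profile that (F2) provides for player $i$. By Farkas' lemma, each $j\ne i$ has a transfer $x_j(m_{-i})$ under which all her deviations lose at least $\eta$. Put $x_i=0$. Player $i$'s deviations in message alone are idle, and her other deviations lose at least $\eta$. These $\eta$-schemes show that $\hat k(e^i)\ge\max_ag_i(a)$ and $\hat k(-e^i)\ge0$. In any $\eta$-scheme with $x_i\ge0$, player $i$ gets at least her minmax payoff, so $\hat k(-e^i)\le0$. Now apply (\ref{box}).
\end{proof}

\subsection{Reviews and Settlements}

For the rest of this section assume the hypotheses of Theorem \ref{rate}. Each $v\in V$ has a sequence $a_1,a_2,\dots$ in $A(G)$ such that
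\begin{equation}\label{disc}
\sum_{t\le k}(g(a_t)-v)=O(1)\quad\text{uniformly in $k$ and $v$}.
\end{equation}
To see this, write $v=\sum_{a\in A(G)}\mu_ag(a)$, and in period $t$ choose a profile $a$ that maximizes $t\mu_a$ minus its number of earlier uses. After each choice these deficits exceed $-1$ and sum to zero, so they are bounded.

We use blocks of $T$ periods in the spirit of Radner's review strategies \cite{r}. In a \emph{review}, the players play $(a_t,\rho^{a_t})$ for $t=1,\dots,T$, whatever the messages are. The messages are therefore independent across periods. They determine an award, which is then paid through a sequence of rounds.

Fix a boundary point $v^0$ of $\Q^\eta$, a polytope $W\subset\inte\Q^\eta$ with an interior point $w^\circ$, and a constant $C_0$. Let $K$ be the convex cone generated by $W-v^0$. It is pointed because $v^0\notin W$.

\begin{definition}
An award is a map $\Phi:M^T\to K$ with $|\Phi|\le C_0T$. It is valid in $\omega$ if:
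\begin{enumerate}
\item[(V1)] $E'|\Phi|\le C_0(\sqrt T+dT)$;
\item[(V2)] for all $t$, all $m_1,\dots,m_{t-1}$ and any two values of $m_t$, the resulting awards $\Phi$ and $\tilde\Phi$, computed with the same later messages, satisfy $E'|\Phi-\tilde\Phi|\le C_0$;
\item[(V3)] for all $t$ and $m_1,\dots,m_{t-1}$, every deviation loses at least $\eta_1$ in the scheme formed by $(a_t,\rho^{a_t})$ and the transfer $m_t\mapsto E'[\Phi\,|\,m_1,\dots,m_t]$.
\end{enumerate}
In (V2) and (V3) the expectation is over $m_{t+1},\dots,m_T$.
\end{definition}

\begin{lemma}\label{review}
Suppose that some $\eta$-scheme is informative. There are $\kappa>0$ and $C$ such that each $v\in V$, length $T$ and award $\Phi$ have a profile $\sigma$ with the following property. If $\Phi$ is valid in $\omega$ and
\[
\varphi:=d+\gamma T+T^{-1/2}+|v-v^0|\le\kappa,
\]
then $\sigma$ is an $\eta'$-USPPE in $\omega$ and $|u^\sigma(\omega)-v|\le C(d+T^{-1/2})$.
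\end{lemma}

\begin{proof}
\emph{Step 1: the profile.} Apply Lemma \ref{round} to $W$ with $\beta=1$, and take $\kappa\le\min\{r_0,1\}$. Let $w^1,\dots,w^J$ be the vertices of $W$. Triangulate $K$ into simplicial cones spanned by vectors $w^j-v^0$. This gives a continuous piecewise linear, hence Lipschitz, map $\ell:K\to\R_+^J$ with $\ell(0)=0$ and $\sum_j\ell_j(z)(w^j-v^0)=z$.

For $z\in K$ we define a list $L(z)$ of rounds. It begins with $\lfloor\ell_j(z)/H\rfloor$ rounds with target $w^j$, for $j=1,\dots,J$ in order. The remainder
\[
e(z)=\sum_j\big(\ell_j(z)-H\lfloor\ell_j(z)/H\rfloor\big)(w^j-v^0)
\]
is bounded. The list ends with $k_0$ rounds with target $w^\circ+e(z)/(k_0H)$, where the constant $k_0\ge1$ is so large that this target always lies in $W$. Summing over the targets of the rounds in the list, we have
\begin{equation}\label{list}
\sum_{w\text{ in }L(z)}H(w-v^0)=z+k_0H(w^\circ-v^0).
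\end{equation}
The list has $O(1+|z|)$ rounds. It can be turned into $L(\tilde z)$ by $O(1+|z-\tilde z|)$ deletions followed by $O(1+|z-\tilde z|)$ insertions.

The profile $\sigma$ starts from $q=0$ and repeats a \emph{cycle}: a review, followed by the rounds of $L(\Phi)$. The balance is carried from each round to the next and is frozen during reviews. For the purposes of (\ref{law})--(\ref{account}), a review period has target $g(a_t)$ and transfer $0$. Each cycle lasts between $T$ and $O(T)$ periods.

Fix a player and suppress her index. For any list $L$ of $O(T)$ rounds with targets in $W$, possibly empty, and any $|q|\le Z$, let $U(L,q)$ be the total value of playing $L$ from balance $q$ and then resuming the cycles.

\emph{Step 2: payoffs.} Consider the sum of $w_t-v$ over one cycle, discounted to its start. The review contributes $O(1)$, by (\ref{disc}) and summation by parts. The rounds contribute $O(1+E'|\Phi|)=O(\sqrt T+dT)$ in expectation, whatever happened before the cycle. Cycles start at least $T$ periods apart, and $(1-\delta)/(1-\delta^T)\le2/T$ because $\gamma T\le1$. So (\ref{account}) shows that the average payoff at the start of any cycle is $v+O(d+T^{-1/2})$. This is the claimed bound. Placing $O(T)$ periods in front changes an average payoff by $O(\gamma T)$. Hence
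\begin{equation}\label{avg}
(1-\delta)U(L,q)=v^0+O(\varphi).
\end{equation}

\emph{Step 3: the value of the balance.} Consider two continuation plays that are at the same point of the same list and differ only in their balances $q$ and $\tilde q$. We claim that their values satisfy
\begin{equation}\label{bal}
U-\tilde U=q-\tilde q+O(\varphi).
\end{equation}
Give the two plays the same messages in all reviews, so that their targets agree forever. Couple them in each complete round as in Lemma \ref{round}(b), and identically once their balances agree. By (\ref{account}), it remains to bound the expected sum of $|f_t-\tilde f_t|$. Before the balances agree, a round contributes $O(d+\gamma)$. In a review period both plays use the same action profile, so $f_t-\tilde f_t=(\delta-1)(q_t-\tilde q_t)$, and a whole review contributes $O(\gamma T)$. Every cycle contains a round, so the expected numbers of rounds and of reviews before agreement are $O(1/\pi_0)$. This proves (\ref{bal}).

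\emph{Step 4: the value of the award.} Let $wL$ be the list $L$ preceded by a round with target $w$, and let $q_H$ be the balance at the end of that round. By (\ref{flow}), then (\ref{bal}), then (\ref{avg}),
\begin{align*}
U(wL,q)&=Hw+q+\delta^HE'[U(L,q_H)-q_H]+O(\varphi)\\
&=Hw+\delta^HU(L,q)+O(\varphi)\\
&=U(L,q)+H(w-v^0)+O(\varphi).
\end{align*}
This holds for every $|q|\le Z$. If the round is inserted after an initial segment of the list, its effect is averaged over the balance and multiplied by a discount factor $1-O(\gamma T)$. So inserting a round anywhere adds $H(w-v^0)+O(\varphi)$ to the value, and deleting one subtracts the same amount. By (\ref{list}),
\begin{equation}\label{award}
U(L(z),q)-U(L(\tilde z),q)=z-\tilde z+O\big(\varphi\,(1+|z-\tilde z|)\big).
\end{equation}

\emph{Step 5: incentives.} During a round, messages affect only the balance, so (\ref{bal}) gives (\ref{match}). Idle deviations are trivial, and the others lose at least $\eta_1-O(\varphi)$. In period $t$ of a review, messages affect only the award. By (\ref{award}) and (V2),
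\[
U(h,m)-U(h,m')=\delta^{T-t}E'\big[U(L(\Phi),q)-U(L(\tilde\Phi),q)\big]=E'[\Phi-\tilde\Phi]+O(\varphi).
\]
This is (\ref{match}) for the transfer in (V3), so every deviation loses at least $\eta_1-O(\varphi)$. For small $\kappa$ these bounds exceed $\eta'$.
\end{proof}

\subsection{Construction of Valid Awards}

A plain sum of one-period transfers gives the right incentives, but it may end at a distance of order $T$ from $K$. Our first construction prevents this by making each transfer orthogonal to the direction in which the running sum has left $K$.

\begin{lemma}\label{adaptive}
Let $v^0$ be a regular boundary point of $\Q^\eta$. There are $W$, $C_0$ and $\kappa_1>0$ such that each $v\in V$ and $T$ have an award that is valid whenever $d\sqrt T\le\kappa_1$.
\end{lemma}

\begin{proof}
By regularity we can choose $W$ to contain, for each $i$, points whose $i$th coordinates lie above and below $v_i^0$. The polar cone $K^\circ=\{\lambda:\lambda\cdot z\le0\ \forall z\in K\}$ then contains none of the vectors $\pm e^i$. Its unit vectors form a compact set $\Lambda$ of non-coordinate directions.

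Fix $a\in A(G)$. For $\lambda^0\in\Lambda$, take $x$ from Lemma \ref{balanced}. For unit $\lambda$ near $\lambda^0$, the transfer $x-(\lambda\cdot x)\lambda$ is orthogonal to $\lambda$ and lies in $\mathcal X^a(\eta_2)$. For fixed $\lambda$, both properties are preserved by convex combinations. A finite Lipschitz partition of unity therefore gives a Lipschitz map $\lambda\mapsto x^{a,\lambda}\in\mathcal X^a(\eta_2)$ on $\Lambda$ with $\lambda\cdot x^{a,\lambda}=0$. Fix also any $x^a\in\mathcal X^a(\eta_2)$.

Let $\nu(y)$ be $y$ minus its projection on $K$. This is the projection of $y$ on $K^\circ$, so $\nu$ is $1$-Lipschitz, and $|\nu(y)|=\dist(y,K)$. Define
\[
X^a(y)=(1-\chi)\,x^a+\chi\,x^{a,\nu(y)/|\nu(y)|},\qquad\chi=\min\{1,|\nu(y)|/\sqrt T\},
\]
with $X^a(y)=x^a$ if $\nu(y)=0$. These transfers lie in $\mathcal X^a(\eta_2)$ and are bounded by a constant $B$. They are Lipschitz in $y$ with constant $O(T^{-1/2})$, and are orthogonal to $\nu(y)$ when $|\nu(y)|\ge\sqrt T$. Put
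\[
y_0=0,\qquad y_t=y_{t-1}+X^{a_t}(y_{t-1})(m_t).
\]
We have $|\nu(y_t)|\le|\nu(y_{t-1})+y_t-y_{t-1}|$. So either $|\nu(y_t)|\le\sqrt T+B$, or $|\nu(y_t)|^2\le|\nu(y_{t-1})|^2+B^2$ by orthogonality. Hence, for \emph{every} message sequence,
\[
|\nu(y_T)|^2\le(\sqrt T+B)^2+B^2T .
\]
Since $w^\circ$ is interior to $W$, there is a constant $C_1$ such that $w^\circ+\nu(y_T)/(C_1\sqrt T)$ always lies in $W$. It follows that
\[
\Phi=y_T+C_1\sqrt T\,(w^\circ-v^0)
\]
lies in $K$. Also $|\Phi|=O(T)$.

Under $p'$, $y_T$ is the sum of a martingale with bounded increments and a drift of norm at most $BdT$. This gives (V1). For (V2), let $\Delta_s$, $s\ge t$, be the difference between the two paths. Its initial value $\Delta_t$ has norm at most $2B$. The increment $\Delta_{s+1}-\Delta_s$ is a difference of two centered transfers, evaluated at the same message. It has size $O(|\Delta_s|/\sqrt T)$, and so its conditional mean under $p'$ is $O(d|\Delta_s|/\sqrt T)$. If $d\sqrt T\le1$, it follows that
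\[
E'|\Delta_{s+1}|^2\le(1+C/T)\,E'|\Delta_s|^2 .
\]
Thus $E'|\Delta_s|=O(1)$ for all $s\le T$, which gives (V2). Summing the conditional means yields $E'\Delta_T=\Delta_t+O(d\sqrt T)$. The transfer in (V3) therefore equals $X^{a_t}(y_{t-1})$ up to a constant and an error $O(d\sqrt T)$. Since $\eta_2>\eta_1$, (V3) holds for small $\kappa_1$.
\end{proof}

In that construction today's message changes the transfers used later, and the effect on their mean is what requires $d\sqrt T$ to be small. The next construction avoids this. Its awards give strict incentives in each period for every realization of the messages in the other periods.

\begin{lemma}\label{pointwise}
Let $v^0$ be a regular boundary point of $\Q^\eta$. Suppose that $v^0$ is one-signed or that (F3) holds. There are $W$, $C_0$ and $T_0$ such that each $v\in V$ and $T\ge T_0$ have an award that is valid in every environment.
\end{lemma}

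\begin{proof}
\emph{The one-signed case.} By (\ref{box}) and regularity, $\Q^\eta$ is a polytope that coincides with $V$ near $v^0$. The outer normals $\lambda^1,\dots,\lambda^k$ of the facets of $V$ through $v^0$ are non-coordinate, again by regularity. Choose signs $b_i\in\{-1,1\}$ with $b_i\lambda_i^l\ge0$ for all $l$. Let $x^{a,l}$ be the transfer of Lemma \ref{balanced} for $a$ and $\lambda^l$. Define
\[
Y^l=\sum_{t\le T}x^{a_t,l}(m_t),\qquad \Psi_i=-b_i\sqrt T\,\log\sum_{l\le k}\exp\big(-b_iY_i^l/\sqrt T\big).
\]
Thus player $i$ receives a smoothed minimum of her $k$ accounts if $b_i=1$, and a smoothed maximum otherwise. Since $b_i\Psi_i\le b_iY_i^l$, we have $\lambda^l\cdot\Psi\le\lambda^l\cdot Y^l=0$ for each $l$. So $\Psi$ lies in the tangent cone of $\Q^\eta$ at $v^0$.

As a function of $(Y_i^1,\dots,Y_i^k)$, $\Psi_i$ has nonnegative partial derivatives that sum to one, and second derivatives of size $O(T^{-1/2})$. Fix all messages except $m_t$ and expand around the sums that omit period $t$. We obtain
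\begin{equation}\label{expand}
\Psi_i=\text{constant}+\sum_l\alpha_i^l\,x_i^{a_t,l}(m_t)+O(T^{-1/2}),
\end{equation}
with convex weights $\alpha_i^l$ that do not depend on $m_t$. Under the transfer (\ref{expand}), every deviation of player $i$ loses at least $\eta-O(T^{-1/2})$. Moreover, changing one message changes $\Psi$ by at most a constant.

It remains to move $\Psi$ into a cone of the required form. Fix $w^\circ\in\inte\Q^\eta$ and set
\[
\Phi=\Psi+\zeta|\Psi|\,(w^\circ-v^0),
\]
where the constant $\zeta>0$ is so small that the second term changes no loss by more than $\eta-\eta_2$. Choose $\tau>0$ such that $v^0+\tau z\in\Q^\eta$ for every unit vector $z$ in the tangent cone. Let $\theta=\zeta\tau/(1+\zeta\tau)$ and $W=(1-\theta)\Q^\eta+\theta w^\circ$. This is a polytope in $\inte\Q^\eta$ with interior point $w^\circ$. The identity
\[
(1-\theta)(v^0+\tau z)+\theta w^\circ-v^0=(1-\theta)\tau\big(z+\zeta(w^\circ-v^0)\big)
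\]
shows that $\Phi\in K$.

We have $|\Phi|=O(\sqrt T+\sum_l|Y^l|)$, and each $Y^l$ is a sum of $T$ independent bounded terms with means $O(d)$. This gives $|\Phi|=O(T)$ and (V1). The bound in (V2) holds for every realization. For large $T$, each loss is at least $\eta_2-O(T^{-1/2})\ge\eta_1$ for every realization of the other messages. Averaging over the later messages gives (V3).

\emph{The case of (F3).} Choose $W$ as in Lemma \ref{adaptive}, and vectors $z^{i,+},z^{i,-}\in K$ whose $i$th coordinates are $1$ and $-1$. For $a\in A(G)$ take $x^a\in\mathcal X^a(\eta)$. Player $i$'s losses depend only on the restriction of the linear functional $x_i^a$ to $\mathcal D_i$. By (F3) we may assume that it vanishes on $\mathcal D_j$ for all $j\ne i$. Centering does not affect this. Put
\[
Y_i=\sum_{t\le T}x_i^{a_t}(m_t),\qquad F(y)=\tfrac12\big(y+\sqrt{y^2+T}\big),\qquad\Phi=\sum_i\big(F(Y_i)z^{i,+}+F(-Y_i)z^{i,-}\big).
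\]
Then $\Phi\in K$, because $F\ge0$. We have $F(y)-F(-y)=y$, $|F'|\le1$ and $F''=O(T^{-1/2})$. Hence, as a function of $m_t$,
\[
\Phi_j=\text{constant}+x_j^{a_t}(m_t)+\sum_{i\ne j}\alpha_{ji}\,x_i^{a_t}(m_t)+O(T^{-1/2}),
\]
with bounded coefficients $\alpha_{ji}$ that do not depend on $m_t$. No deviation of player $j$ changes the mean of $x_i^{a_t}$ for $i\ne j$ in the reference game. So each loses at least $\eta-O(T^{-1/2})$. The bound on $|\Phi|$ and (V1)--(V3) follow as in the first case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
If no $\eta$-scheme is informative, Lemma \ref{balanced} shows that every $a\in A(G)$ is an $\eta$-strict Nash equilibrium. Playing the sequence (\ref{disc}) regardless of messages is then an $\eta'$-USPPE for small $d$, with payoff $v+O(d+\gamma)$. So assume that some $\eta$-scheme is informative.

Since $P$ is compact, it is enough to find, for each $v^0\in P$, constants that work for all $v\in P$ near $v^0$. If $v^0\in\inte\Q^\eta$, apply Theorem \ref{limit} with $\beta=1$ to a small ball around $v^0$. Now let $v^0$ be a boundary point.

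For (a), take $W$, $C_0$ and $\kappa_1$ from Lemma \ref{adaptive}, and then $\kappa$ from Lemma \ref{review}. Restrict $v$ to $|v-v^0|\le\kappa/4$, and put
\[
T=\left\lfloor\frac{\min\{\kappa_1^2,\ \kappa/4\}}{r^2+1-\dl}\right\rfloor .
\]
Throughout $\Omega(r,\dl)$ we have $d\sqrt T\le\kappa_1$ and $\gamma T\le\kappa/4$. If $\bar r$ is small, then $T^{-1/2}=O(r+\sqrt{1-\dl})$ and $d+T^{-1/2}\le\kappa/2$. Lemma \ref{review} gives the result.

For (b), take $W$, $C_0$ and $T_0$ from Lemma \ref{pointwise}, and the corresponding $\kappa$. Restrict $v$ as before and put $T=\lfloor\kappa/(4(1-\dl))\rfloor$. If $\bar r$ is small, then $T\ge T_0$, $T^{-1/2}=O(\sqrt{1-\dl})$, and $\varphi\le\kappa$ throughout $\Omega(\bar r,\dl)$. Lemma \ref{review} again gives the result.
\end{proof}

\section{Discussion}

\textbf{The Loss of Margin}

\medskip

Our equilibria have margin $\eta'<\eta$, whereas MOP obtain $\eta$ itself in the reference game. Some loss cannot be avoided in general. If each $S_i$ is a singleton, only stage Nash equilibria can be played, and a perturbation of $g$ destroys a margin of exactly $\eta$.

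For all but countably many $\eta$, however, Theorem \ref{limit} holds with $\eta'=\eta$. The volume of $\Q^\eta$ is monotone in $\eta$, so it is continuous outside a countable set. At a point of continuity, the nested union $\bigcup_{\theta>\eta}\inte\Q^\theta$ is an open convex subset of $\inte\Q^\eta$ with the same volume, and hence equals it. Any compact $W\subset\inte\Q^\eta$ then lies in $\inte\Q^\theta$ for some $\theta>\eta$, and we apply the theorem to $\theta$.

\medskip
\noindent\textbf{Players Who Disagree about the Game}

\medskip

Player $i$'s loss (\ref{loss}) depends only on $(g_i',p',\delta_i)$. Our strategies therefore remain optimal, with the same margin, when each player evaluates them under her own model from the neighborhood. The players have to agree on the reference game used to keep the accounts. None of them has to believe that it is correct.

\medskip
\noindent\textbf{Open Questions}

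\medskip

At payoffs that are not regular, Theorems \ref{limit} and \ref{folk} give approximation from the interior but no rate. The rate of Theorem \ref{rate} should not be expected there in general. With public monitoring and a known game, convergence to weakly individually rational payoffs can be as slow as $(1-\delta)^{1/4}$ \cite{ht}. We have not determined whether Theorem \ref{rate}(b) holds without its additional hypothesis. Like MOP, we do not treat a bounding set with empty interior.

\section*{Appendix}

\textbf{Proof of Theorem \ref{lower}}

\medskip

\begin{proof}[Part (a)]
Let $p^\circ$ be the mixture of $p$, with weight $1-r/4$, and the uniform distribution on $S$. It is within $r/2$ of $p$. Let $\mu(a)$ be the expected discounted frequency of $a$ under $\sigma$ in $(g,p^\circ,\delta)$, so that the payoff there is $u^\circ=\sum_a\mu(a)g(a)$. By the hypothesis on $v$ and compactness, there is $c_0>0$, depending only on $g$ and $v$, such that either $|u^\circ-v|\ge c_0$ or $\mu(a)\ge c_0$ for some profile $a$ that is not a Nash equilibrium. In the first case we are done.

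In the second case, choose $a'=(a_i',a_{-i})$ with $g_i(a')-g_i(a)\ge c_1$, where $c_1$ is the smallest positive gain from a deviation in the stage game. Put $\theta=r/(8|S|)$. Let $p'$ agree with $p^\circ$ except that
\[
p'(\cdot|a)=\frac{p^\circ(\cdot|a)-\theta\,p^\circ(\cdot|a')}{1-\theta}.
\]
This is a probability distribution, since $p^\circ(s|a)\ge2\theta$. It is within $2\theta/(1-\theta)\le r/2$ of $p^\circ(\cdot|a)$, so $p'$ is within $r$ of $p$.

In $(g,p',\delta)$, let player $i$ play $a_i'$ with probability $\theta$ whenever $a$ is prescribed, and let her always use the prescribed message rule. Public histories then have the distribution that they have under $\sigma$ in $(g,p^\circ,\delta)$. Her payoff is at least $u_i^\circ+\theta c_0c_1$. Since $\sigma$ is an equilibrium under $p'$, we get $u_i^\sigma(g,p',\delta)\ge u_i^\circ+\theta c_0c_1$. One of the two payoff vectors is therefore at distance at least $\theta c_0c_1/2$ from $v$.
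\end{proof}

\begin{proof}[Part (b)]
This is the counterpart, for the present model, of the bound of H\"orner and Takahashi \cite{ht}. Let $\mathcal E\subseteq V$ be the set of $0$-USPPE payoffs in $(g,p,\delta)$. It is compact (\cite{mop}, Lemma 2), and we may assume that it is nonempty. Take any $\varepsilon>\dist(v,\mathcal E)$. We show that $\varepsilon\ge c\sqrt{1-\delta}$, and for this we may assume that $\varepsilon$ is below any fixed constant.

Since $v$ is a vertex, there is $\lambda$ with $\lambda\cdot(v-w)\ge2|w-v|$ for all $w\in V$. Consider the convex function
\[
F(w)=\lambda\cdot(w-v)+\sqrt{\varepsilon^2+|w-v|^2},
\]
and let $w^*$ maximize it on $\mathcal E$. We have $F(w^*)\ge-|\lambda|\varepsilon$, and $F(w)\le\varepsilon-|w-v|$ on $V$. Hence $|w^*-v|=O(\varepsilon)$. The gradient $\nu=\nabla F(w^*)$ is within $1$ of $\lambda$, so $\nu\cdot(v-w)\ge|w-v|$ on $V$.

Write $w^*=(1-\delta)g(a)+\delta Ew(m)$, where $(a,\rho)$ is the first-period play of an equilibrium with payoff $w^*$ and $w(m)\in\mathcal E$. Let $\tau=(1-\delta)/\delta$ and
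\[
b(m)=F(w(m))-F(w^*)-\nu\cdot(w(m)-w^*)\ge0 .
\]
Because $F(w(m))\le F(w^*)$,
\begin{equation}\label{breg}
0\le Eb\le\tau\,\nu\cdot(g(a)-w^*)\le\tau\big(C\varepsilon-|g(a)-v|\big).
\end{equation}
For small $\varepsilon$ this forces $g(a)=v$, so some player gains at least $c_1$ in the stage game by changing her action. If she does so and keeps her message rule, the message profile still lies in $\rho(S)$. To deter her, some $m\in\rho(S)$ must satisfy $|w(m)-w^*|\ge c_1\tau/2$. This $m$ has probability at least $\min_{s,a}p(s|a)>0$.

On the ball of radius $\varepsilon$ around $w^*$, the eigenvalues of the Hessian of $F$ are at least $\varepsilon^2(\varepsilon^2+|w-v|^2)^{-3/2}\ge c_2/\varepsilon$, for a constant $c_2>0$. Together with convexity along rays from $w^*$, this gives
\[
b(m)\ge\frac{c_2}{2}\min\left\{\frac{|w(m)-w^*|^2}{\varepsilon},\ |w(m)-w^*|\right\}.
\]
By (\ref{breg}), $\min\{\tau^2/\varepsilon,\tau\}=O(\tau\varepsilon)$. Therefore $\varepsilon\ge c\min\{\sqrt\tau,1\}\ge c\sqrt{1-\delta}$.
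\end{proof}

\end{document}
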